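# Conformalized Selection with Data-Dependent Label Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformalized selection uses labeled calibration data to screen candidates under false discovery rate (FDR) control. Its theory for noisy responses assumes that errors arise independently across units. We ask what happens when at most $k$ of the $n$ calibration responses are wrong, but the errors may depend on the data. The obvious remedy is to add $k$ to every conformal count, so that no p-value falls below its clean value. We show that this remedy is invalid. A single error in the conservative direction defeats every additive correction of order $o(\log n)$. Adding $k$ leaves a worst-case FDR of $(1+o(1))\alpha\log\min\{k,\alpha^{-1/2}\}$ as $k\to\infty$ and $\alpha\to0$, and we determine the corresponding law for every additive correction. We then propose *Bracketed Conformalized Selection* (BCS), which controls the FDR in finite samples under any $k$ errors. For regular distributions, it loses $O(k)$ of the clean discoveries. For $\log n\ll k\ll n$, under a curvature condition, its power loss is optimal among all robust procedures, including the constant.

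## 1 Introduction

A laboratory screening compounds, or a team deciding which machine-generated labels to trust, wants a long shortlist with few mistakes. The cfBH method (Jin and Candès, 2023) and the PSP method (Sun and Xia, 2025) build such a list by applying the Benjamini–Hochberg (BH) procedure to conformal p-values. Both require correct calibration responses.

Yu, Wei and Jing (2026) study these methods under contamination. They show that the direction of the noise determines whether the FDR is inflated or the selection is merely conservative, and they develop an asymptotically valid correction. Their analysis treats the triples of features, clean responses and recorded responses as i.i.d. In the applications they describe, however, the errors can depend on the sample.

- In *label annotation*, a curator may recheck labels and stop when the shortlist looks satisfactory.
- In *drug discovery*, which assays are repeated or overruled can depend on how the other compounds performed.
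- In *outsourced evaluation*, the party that supplies the candidates may also supply the calibration labels.

Suppose that we know only that at most $k$ responses are wrong. For a single test, it suffices to assume the worst about those responses. *Does this suffice for selection? If not, what does, and at what cost?*

### 1.1 Our Contributions

1. **Assuming the worst is not enough.** At every level $\alpha$, one conservative error breaks FDR control for all additive corrections below a multiple of $\log n$ (Theorem 1).
2. **The size of the failure.** We determine the worst-case FDR to leading order, jointly in the level, the number of errors and the correction (Theorem 2). Errors made without seeing the test data can still inflate the FDR, but by a factor of at most $\pi^2/6$ (Proposition 4).
3. **An exact and optimal remedy.** BCS is valid for all distributions and sample sizes (Theorem 5). It costs $O(k)$ discoveries (Theorem 7) and attains the best possible constant (Theorem 9).

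General-purpose tools give weaker remedies. Lowering the level by a logarithmic factor, as in Su (2018), changes the limiting power. Uniform confidence bounds on the false discovery proportion leave a margin of order $n^{-1/2}$ even when $k=1$. The power loss of BCS has order $k/n$.

**Paper outline.** Section 2 sets up the problem. Section 3 analyzes additive corrections, and Section 4 develops BCS. Section 5 concludes. Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Preliminary

### 2.1 Problem Setup

Let $(X_i,Y_i)$, $i\in[n+m]$, be i.i.d. with law $P$. The first $n$ units are for calibration, and the other $m$ are test candidates. Let $E_i$ indicate that unit $i$ is null.

**Task 1.** For a fixed classifier $\hat f$, set $E_i=\mathbb I\{Y_i\ne\hat f(X_i)\}$.

**Task 2.** For a fixed response threshold $y_0$, set $E_i=\mathbb I\{Y_i\le y_0\}$.

For a selection $\mathcal R\subseteq[m]$, define
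$$\mathrm{FDP}(\mathcal R)=\frac{\sum_{j\in\mathcal R}E_{n+j}}{1\vee|\mathcal R|},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}(\mathcal R)].$$
A fixed score $U_i=U(X_i)$ ranks the units, with small values preferred. We assume that it has a continuous distribution. Our procedures use only ranks, so we take it to be uniform on $[0,1]$. Write
$$\theta(t)=\mathbb P(E=1\mid U=t),\qquad v(t)=\int_0^t\theta(s)\,ds.$$

A *$k$-corruption* is any random vector $(\tilde Y_1,\dots,\tilde Y_n)$, jointly distributed with the whole sample, such that $\tilde Y_i\neq Y_i$ for at most $k$ indices. Let $\tilde E_i$ be the recorded null indicator. An error is *pessimistic* if $\tilde E_i>E_i$ and *optimistic* if $\tilde E_i<E_i$.

A procedure sees the features and the recorded calibration responses, and may use fresh randomness. It is *$k$-robust* if its FDR is at most $\alpha$ for every $P$ and every $k$-corruption.

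### 2.2 Recap: Conformal Counts and the BH Procedure

Put $\rho=(n+1)/m$ and $\gamma=\alpha\rho$, and let
$$N(t)=\sum_{i=1}^nE_i\mathbb I\{U_i\le t\},\qquad R(t)=\sum_{j=1}^m\mathbb I\{U_{n+j}\le t\}.$$
Define $\tilde N$ like $N$, using $\tilde E_i$. Given a nondecreasing function $g$, call $t$ *feasible* if $g(t)\le\gamma R(t)$, and set
$$\mathrm{BH}_\alpha(g)=\{j:U_{n+j}\le t\text{ for some feasible }t\in[0,1]\}.$$
This is BH applied to the values $g(U_{n+j})/(n+1)$.

With clean responses, PSP for the overall FDR and cfBH with the clipped score both equal $\mathrm{BH}_\alpha(1+N)$. An *additive correction* uses $\mathrm{BH}_\alpha(c+\tilde N)$ with an integer offset $c\ge1$. Assuming the worst corresponds to $c=k+1$.

## 3 Effects of Data-Dependent Errors on Conformalized Selection

Pessimistic noise is harmless in the i.i.d. model. The clean guarantee then applies to the indicators $\tilde E$, which dominate $E$. This section shows that independence is essential.

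### 3.1 A Single Error

**Theorem 1.** *For every $\alpha\in(0,1)$, there are a law $P$ and a constant $\kappa>0$ with the following property. Let $n$ be sufficiently large, $m=\lfloor\alpha(n+1)\rfloor$, and $1\le c\le\kappa\log n$. Then some corruption with at most one error, which is pessimistic, gives $\mathrm{BH}_\alpha(c+\tilde N)$*
$$\mathrm{FDR}\ge\alpha+\kappa\frac{\log n}{n}.$$

Thus no offset depending only on $k$ and $\alpha$ is $k$-robust. The excess in Theorem 1 is small. With more errors, it can be an arbitrarily large multiple of $\alpha$.

### 3.2 The Worst-Case FDR

Let $F(\alpha,k,c)$ be the supremum of the FDR of $\mathrm{BH}_\alpha(c+\tilde N)$ over $n,m,P$ and all $k$-corruptions with at most $c-1$ optimistic errors. Under these corruptions, every corrected p-value is at least its clean counterpart.

**Theorem 2.** *For integers $k,c\ge1$, let*
$$\Lambda=\log^+\min\left\{\frac{k^2}{c},\ \frac{k}{c\sqrt\alpha},\ \frac1\alpha\right\}.$$
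*There is an absolute constant $C$ such that*
$$\Lambda-4\log(1+\Lambda)-C\ \le\ \frac{F(\alpha,k,c)}{\alpha}\ \le\ \Lambda+C.$$

In particular, as $k\to\infty$ and $\alpha\to0$ at any relative rate,
$$F(\alpha,k,1)\sim\alpha\log\min\{k^2,\alpha^{-1}\},\qquad F(\alpha,k,k+1)\sim\alpha\log\min\{k,\alpha^{-1/2}\}.$$
The first formula describes the uncorrected method under purely pessimistic errors. The second describes the obvious remedy under arbitrary errors. Keeping the inflation bounded as $\alpha\to0$ requires an offset of order $k\min\{k,\alpha^{-1/2}\}$.

**Remark 3 (Source of the failure).** Pessimistic errors can stop the selection just after a null candidate, which shrinks the denominator of the FDP. Su (2018) identified this mechanism for an adversary who controls all non-null p-values. With only $k$ label errors, the mechanism operates while the fluctuations of $\gamma R-N$ are smaller than $k$. Calibration fluctuations produce the first term in $\Lambda$, and test fluctuations produce the second.

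The corruptions in Theorems 1 and 2 use the test data. Test features suffice, because any law of $(U,E)$ can be realized with $Y$ a function of $X$. Control can also fail if the labels are fixed before the test data arrive.

**Proposition 4.** *Suppose that the calibration data and their recorded responses are jointly independent of the test data. If all errors are pessimistic, then $\mathrm{BH}_\alpha(1+\tilde N)$ has FDR at most $\pi^2\alpha/6$, regardless of the number of errors. The constant $\pi^2/6$ cannot be replaced by one smaller than $1+1/e$.*

## 4 Bracketed Conformalized Selection

### 4.1 Methodology

The clean selection is unobserved, but it lies between two computable sets. One comes from assuming the worst about the errors, and the other from assuming the best. When these sets have similar sizes, the errors have little freedom to move the cutoff. BCS reports the smaller set with a probability determined by the two sizes.

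**Algorithm 1 (BCS).** The inputs are the data, $\alpha$, $k$ and a fixed tolerance $\delta\ge0$.

1. Set $\alpha'=\alpha/\bigl(1+\sqrt{\delta(1+\rho)}\bigr)$.
2. Compute
$$\mathcal R_-=\mathrm{BH}_{\alpha'}(1+\tilde N+k),\qquad\mathcal R_+=\mathrm{BH}_{\alpha'}\bigl(1+(\tilde N-k)_+\bigr).$$
If $\mathcal R_-=\varnothing$, return $\hat{\mathcal R}=\varnothing$.
3. Set $J_\pm=\lfloor\alpha'\rho|\mathcal R_\pm|\rfloor$ and $\phi(l)=\lceil l/(1+\delta l)\rceil$.
4. Return $\hat{\mathcal R}=\mathcal R_-$ with probability $\min\{1,J_-/\phi(J_+)\}$. Otherwise return $\varnothing$.

With $\delta=0$, BCS needs no tuning and reports $\mathcal R_-$ with probability $J_-/J_+$. If also $k=0$, it is exactly the clean method. A positive $\delta$ lowers the level slightly, and removes the randomization whenever $1/J_--1/J_+\le\delta$.

### 4.2 FDR Control and Optimality

**Theorem 5.** *For all $n,m,k$ and $\delta\ge0$, BCS is $k$-robust.*

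The proof dominates the FDP, averaged over the final coin, by a function of the clean sample alone. The guarantee therefore also covers adaptive relabeling with optional stopping, provided that $k$ bounds the remaining errors and the coin is tossed last. For group-wise control, one conditions on the predicted groups and runs BCS within each.

For the power results, fix $P$ and $\alpha$, and let $m/n$ be bounded away from zero and infinity.

**Assumption 6.** There is $t^*\in(0,1)$ such that $v(t^*)=\alpha t^*$ and $v(t)>\alpha t$ on $(t^*,1]$. The infimum of $\theta$ over some neighborhood of $t^*$ exceeds $\alpha$.

**Theorem 7.** *Under Assumption 6, there is a constant $C$ such that, for every $k\ge1$ and every $k$-corruption, BCS with $\delta=0$ satisfies*
$$\mathbb E\bigl|\mathrm{BH}_\alpha(1+N)\setminus\hat{\mathcal R}\bigr|\le Ck.$$

To compare BCS with arbitrary procedures, we measure power by the yield
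$$\Pi=\frac1m\,\mathbb E\sum_{j\in\hat{\mathcal R}}(1-E_{n+j}),$$
evaluated when no response has actually been corrupted. This isolates the cost of insuring against $k$ errors. The oracle threshold $t^*$ has yield $(1-\alpha)t^*$.

**Assumption 8.** We have $\mathbb P(E=1\mid X)=\theta(U)$, where $\theta\in C^2[0,1]$ is strictly increasing. For some $\lambda,\kappa>0$, the function $G(t)=t-v(t)-\lambda v(t)/t$, with $G(0)=0$, satisfies
$$G(t)\le G(t^*)-\kappa(t-t^*)^2,\qquad t\in[0,1].$$

The first condition makes the score optimal. The second places the curve of yield against FDP strictly below its tangent at $t^*$. Without such a condition, mixtures of thresholds can beat $t^*$ even on clean data (Nie and Wu, 2023). Both assumptions hold, for example, when $X=U$, $\theta(t)=t$ and $\alpha<1/2$.

**Theorem 9.** *Suppose that Assumptions 6 and 8 hold, $k/\log n\to\infty$, and $k/n\to0$. Then*
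$$\sup_{k\text{-robust procedures}}\Pi=(1-\alpha)t^*-\left(\frac{1-\theta(t^*)}{\theta(t^*)-\alpha}+o(1)\right)\frac kn .$$
*BCS with $\delta=k^{3/2}/n^2$ attains this expansion, and returns $\mathcal R_-$ with probability $1-o(1/n)$.*

## 5 Discussion

Once label errors depend on the data, conservative p-values no longer ensure a conservative selection. BCS restores exact control by checking how far the errors could have moved the cutoff, at the cost of one additional BH computation.

Our results require a known bound $k$, and for Task 2 they concern the clipped score. We have not determined the exact constant in Proposition 4, the lower-order term in Theorem 2, or the optimal power constant for $k=O(\log n)$.

## Appendix A. Further Discussion of Related Work

Yu, Wei and Jing (2026) supply the two tasks and the question of how response errors affect them. Our counterexamples lie outside their i.i.d. model and do not contradict their theorems. Finite-sample bounds for selection with noisy labels also appear in *Conformal Inference of a Cell Population with Data-Derived Labels* (2026). Bashari, Sesia and Romano (2025) study outlier detection with contaminated reference data.

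The closest work on the failure mechanism is Su (2018), building on Dwork, Su and Zhang (2021). It bounds the FDR of self-consistent rejection sets by $\alpha(1+\log(1/\alpha))$ under positive dependence of the nulls, and proves sharpness for an unrestricted adversary. Theorem 2 quantifies the effect of a label budget. Its main new ingredient is an anti-concentration bound on the number of scales the cutoff can reach. Chen, Szechtman and Seri (2024) attack BH by changing a few test p-values arbitrarily, and observe that an optimal attack can reduce the number of rejections. In Section 3, only calibration labels change and no p-value decreases.

The backward martingale below is a familiar tool for conformal BH (Weinstein, Barber and Candès, 2017; Mary and Roquain, 2022). Gazin, Blanchard and Roquain (2024) describe the underlying urn law. They and Katsevich and Ramdas (2020) give uniform FDP bounds. The coin in BCS is related to the randomized pruning of Fithian and Lei (2022). Our converse uses the standard robust-statistics device of making two laws indistinguishable by corruption.

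## Appendix B. Technical Proofs

The positive constants $C$ and $\kappa$ may change between occurrences. They are absolute in B.3 and depend on $\alpha$ in B.2. In B.6 and B.7, they may depend on $P$, $\alpha$ and the bounds on $m/n$.

### B.1 Auxiliary Lemmas

Let $Z_i=U_i+1-E_i$, so that nulls precede non-nulls. Let $Z_{(1)}<\dots<Z_{(n)}$ be the calibration order statistics, with $Z_{(n+1)}=\infty$. Define
$$L_j=1+N(U_{n+j}),\qquad A_l=\#\{j:Z_{n+j}<Z_{(l)}\},\qquad M_l=\rho A_l/l.$$
At most $A_l$ null candidates have $L_j\le l$, with equality if $l\le N(1)$. Hence, if $\mathcal R\ne\varnothing$ and $L_j\le\gamma|\mathcal R|$ for all $j\in\mathcal R$, then
$$\mathrm{FDP}(\mathcal R)\le\alpha M_{\lfloor\gamma|\mathcal R|\rfloor}.\tag{1}$$
Let $\mathcal G_l$ record the identities and $Z$-values of all units with $Z\ge Z_{(l)}$. Let $J_c$ be the largest $l\ge1$ with $l+c-1\le\gamma\,\#\{j:L_j\le l\}$, or $1$ if there is none.

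**Lemma 10.**

*(a) For all $j$ and $l$, $\mathbb P(E_{n+j}=1,L_j=l)\le1/(n+1)$.*

*(b) $(M_l,\mathcal G_l)$ is a backward martingale with $M_{n+1}=1$. For $i\le l$,*
$$\mathbb E\Bigl[\max_{i\le h\le l}M_h\Bigm|\mathcal G_l\Bigr]\le M_l+\sqrt{(1/i-1/l)M_l(\rho+M_l)}.$$

*(c) $J_c$ is a backward stopping time, so $\mathbb EM_{J_c}=1$. If $\mathrm{BH}_\alpha(c+N)$ has size $r\ge1$, then it equals $\{j:L_j\le J_c\}$, and $J_c=\lfloor\gamma r\rfloor-c+1$.*

*(d) For $l_0>c$, the FDR of $\mathrm{BH}_\alpha(c+N)$ is at least*
$$\alpha(1-c/l_0)-(n+1)\,\mathbb P(J_c\notin[l_0,N(1)]).$$

*Proof.* (a) For a null candidate, $L_j$ is the rank of $Z_{n+j}$ among $n+1$ i.i.d. values.

(b) Given $\mathcal G_l$, the remaining $l-1$ calibration units and $A_l$ test units are in uniformly random order. Thus $A_i$ is beta-binomial with parameters $(A_l;i,l-i)$. It follows that $\mathbb E[M_i\mid\mathcal G_l]=M_l$ and
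$$\mathrm{Var}(M_i\mid\mathcal G_l)=\rho^2\Bigl(\frac1i-\frac1l\Bigr)\frac{A_l(l+A_l)}{l(l+1)}\le\Bigl(\frac1i-\frac1l\Bigr)M_l(\rho+M_l).$$
For a martingale started at zero, the expected maximum is at most the terminal standard deviation (Dubins and Schwarz, 1988). This gives the inequality.

(c) The count $\#\{j:L_j\le l\}$ is $\mathcal G_l$-measurable. Indeed, it equals $m$ if $Z_{(l)}>1$. Otherwise it is $A_l$ plus the number of non-null test scores below $Z_{(l)}$, all of which are known. The remaining claims follow from optional stopping and the step-up rule.

(d) On $\{l_0\le J_c\le N(1)\}$, the FDP equals $A_{J_c}/r\ge\alpha M_{J_c}(1-c/l_0)$, because $\gamma r<J_c+c$. Now use $\mathbb EM_{J_c}=1$ and $M_l\le n+1$. ∎

**Lemma 11.** *The variable $\Xi=(n+1)\sup_t v(t)/(1+N(t))$ satisfies $\mathbb E\Xi\le\pi^2/6$ and $\mathbb E\Xi^2\le8$.*

*Proof.* Let $\xi_l$ be the distribution function of $Z$ evaluated at $Z_{(l)}$. Then $\Xi\le(n+1)\max_l\xi_l/l$. Represent $\xi_l=\Gamma_l/\Gamma_{n+1}$, where the $\Gamma_l$ are unit-rate Poisson arrival times. Since $\xi$ is independent of $\Gamma_{n+1}$,
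$$(n+1)\max_l\xi_l/l\le\mathbb E\bigl[\sup_l\Gamma_l/l\bigm|\xi\bigr].$$
Doob's inequality for the backward martingale $\Gamma_l/l$ gives the second-moment bound.

By the random-walk representation of a branching process, $\mathbb P(\sup_l\Gamma_l/l>x)$ is the extinction probability $q(x)$ for Poisson$(x)$ offspring. It equals $1$ for $x\le1$, and its inverse on $(0,1)$ is $-\log q/(1-q)$. Therefore
$$\mathbb E\sup_l\Gamma_l/l=\int_0^1\frac{-\log q}{1-q}\,dq=\frac{\pi^2}6.\qquad∎$$

### B.2 Proof of Theorem 1

Let $\theta=0$ on $[0,(1-\alpha)/3]$, let $\theta=\alpha$ on $(1/3,2/3]$, and let $\theta=1$ elsewhere. Then $v(t)=\alpha t$ on $[1/3,2/3]$. Assume $c\le\log n$, and put $\mathcal R_c=\mathrm{BH}_\alpha(c+N)$ and $W=R-N$. Since $1\le\gamma<1+1/m$, a threshold is feasible for $\mathcal R_c$ exactly when $W(t)\ge c$.

The initial interval contains no nulls, and $v(1)>\alpha$. Hence $\kappa n\le J_c\le N(1)$ outside an event of exponentially small probability. Lemma 10(d) gives
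$$\mathbb E[\mathrm{FDP}(\mathcal R_c)]\ge\alpha-Cc/n.\tag{2}$$

Let $\mathcal A$ be the event that all of the following hold:

- $W(1/3)\in[\sqrt n,2\sqrt n]$ and $W(2/3)\in[-2\sqrt n,-\sqrt n]$;
- $W(t)-W(2/3)<\sqrt n$ for all $t\ge2/3$;
- $W$ makes $s\ge\alpha n/2$ steps in $(1/3,2/3]$, $R(1/3)\ge m/4$, and some calibration score lies below $(1-\alpha)/3$;
- the number of null test scores below $1/3$ is within $C\sqrt n$ of $\alpha R(1/3)$.

By the central limit theorem, the first condition has probability bounded away from zero. The next two hold with probability tending to one, the second because $W$ has drift of order $-n$ after $2/3$. Chebyshev's inequality handles the last for large $C$. Thus $\mathbb P(\mathcal A)\ge\kappa$.

On $\mathcal A$, marking one calibration unit below $(1-\alpha)/3$ as null changes the selection from $\mathcal R_c$ to $\mathcal R_{c+1}$. The corruption does this precisely when $\mathcal A$ holds and the change increases the FDP.

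Put $d=|\mathcal R_c\setminus\mathcal R_{c+1}|$. Condition on the units outside the middle third and on the numbers of up-steps and down-steps inside it. This determines $\mathcal A$. Read backward from $2/3$, the walk $W$ is then a simple random walk bridge of length $s$. The variable $d$ counts its down-steps between its first visits to $c$ and to $c+1$.

An unconditioned walk from $W(2/3)$ reaches $c$ within $s/4$ steps with probability at least $\kappa$. It then has $d=i$ with probability
$$\frac1{i+1}\binom{2i}{i}2^{-2i-1}\ge\kappa i^{-3/2},\qquad i\ge1.$$
For $i\le\sqrt n$, these initial paths have length at most $s/2$ and end within $2\sqrt n$ of $W(1/3)$. By the local limit theorem, each has bridge probability at least $\kappa$ times its unconditioned probability. Hence
$$\mathbb P(\mathcal A,\ d=i)\ge\kappa i^{-3/2},\qquad1\le i\le\sqrt n.\tag{3}$$

Let $f=\mathrm{FDP}(\mathcal R_{c+1})$, and let $b$ count the nulls among the $d$ removed candidates. On $\mathcal A$, the gain in FDP is
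$$(fd-b)_+/|\mathcal R_c|\ge(fd-b)_+/m.$$
Given the calibration data and all test scores, $b$ is $\mathrm{Bin}(d,\alpha)$ and independent of $f$, while $f$ has mean $\alpha+O(n^{-1/2})$. For $1\le d\le\sqrt n$, Jensen's inequality bounds the conditional mean of $(fd-b)_+$ below by
$$\mathbb E(\alpha d-b)_+-C\ge\kappa\sqrt d-C.$$
By (3), the expected gain is at least $(\kappa\log n-C)/m$. Adding (2) proves the theorem. ∎

### B.3 Proof of Theorem 2

Write $\tilde{\mathcal R}=\mathrm{BH}_\alpha(c+\tilde N)$. When a candidate $j$ is fixed, put
$$R'(t)=1+\sum_{i\ne j}\mathbb I\{U_{n+i}\le t\},\qquad W(t)=\gamma R'(t)-N(t).$$
These processes are independent of candidate $j$, and $R'(t)=R(t)$ for $t\ge U_{n+j}$.

**Upper bound.** Let $a=\max\{c,\gamma\}$. We prove
$$\mathrm{FDR}/\alpha\le C+\log^+\frac{\min\{\rho,\ k^2/(1+\gamma)\}}a.\tag{4}$$
This suffices, since the fraction is at most each of
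$$k^2/c,\qquad \sqrt{\rho k^2/\gamma}\big/c=k/(c\sqrt\alpha),\qquad \rho/\gamma=1/\alpha.$$

Put $B=\gamma|\tilde{\mathcal R}|$. Every selected $j$ satisfies $B\ge\max\{a,L_j\}$. For a constant $b>0$, Lemma 10(a) gives
$$m\gamma\,\mathbb E\frac{\mathbb I\{E_{n+j}=1,L_j\le b\}}{\max\{a,L_j\}}\le\alpha\bigl(1+\log^+(b/a)\bigr).\tag{5}$$

Take $b=\max\{a,\rho\}$. The contribution of $\{B\le b\}$ to the FDR is bounded by (5). By (1) and Lemma 10(b), the contribution of $\{B>b\}$ is at most $\alpha(1+\sqrt{(1+\rho)/\lfloor b\rfloor})\le3\alpha$. This proves the part of (4) involving $\rho$.

For the other part, set
$$K=\max\{a,k^2/(1+\gamma)\},\qquad t_\ell=\min\{2^\ell K/(\gamma m),\,1/2\},\quad\ell\ge0.$$
Let $\tau$ be the supremum of the feasible thresholds for $c+\tilde N$. Fix a selected null $j$ and distinguish three cases. In each, we bound the contribution summed over $j$.

*Case 1: $\tau\le t_0$.* Here $B\le\gamma R'(t_0)$. This bound is independent of $(E_{n+j},L_j)$ and has mean at most $2K$. By (5) and Jensen's inequality, the contribution is at most $\alpha(1+\log(1+2K/a))$.

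*Case 2: $\tau>1/2$.* Here $|\tilde{\mathcal R}|\ge R'(1/2)$ and $L_j\le\alpha(n+1)$. The contribution is at most $m\alpha\,\mathbb E[1/R'(1/2)]\le2\alpha$.

*Case 3: $t_0<\tau\le1/2$.* For $t_\ell<1/2$, let $S_\ell$ be the maximum of $W$ on $[t_\ell,t_{\ell+1}]$. Call $\ell$ *reachable* if $S_\ell\ge c-k$ and $S_{\ell'}<c+k$ for all $\ell'>\ell$. This property does not depend on candidate $j$ or on the corruption.

Suppose that $\tau\in(t_\ell,t_{\ell+1}]$. Then this interval contains a feasible $t\ge U_{n+j}$. By right-continuity, no $t\ge\tau$ is feasible. Since $|\tilde N-N|\le k$, the index $\ell$ is reachable. Moreover,
$$L_j\le\gamma R'(t_{\ell+1}),\qquad|\tilde{\mathcal R}|\ge R'(t_\ell).$$
Given the other units, the event $\{E_{n+j}=1,L_j\le b\}$ has probability at most $b\Xi/(n+1)$. At most one reachable index has $S_\ell\ge c+k$. Thus the contribution is at most
$$\alpha\,\mathbb E\Bigl[\Xi D\Bigl(1+\sum_\ell\mathbb I\{|S_\ell-c|\le k\}\Bigr)\Bigr],\qquad D=\max_\ell\frac{R'(t_{\ell+1})}{R'(t_\ell)}.$$
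The variables $\Xi$ and $D$ are independent. By Lemma 11 and Cauchy–Schwarz, it remains to show
$$\mathbb ED^2\le C,\qquad q_\ell:=\mathbb P(|S_\ell-c|\le k)\le C2^{-\ell/2}.\tag{6}$$

Atoms of a Poisson$(\mu)$ law are at most $\mu^{-1/2}$. Restricted to scores in $[0,1/2]$, a sample of size $s$ therefore has density at most $4$ relative to the Poisson process with the same mean measure. Indeed, that density is an atom of Poisson$(s/2)$ divided by $\mathbb P(\mathrm{Poisson}(s)=s)\ge1/(e\sqrt s)$. It suffices to prove (6) with both samples replaced by Poisson processes.

Case 3 requires $m\ge3$, so $\mu_\ell=(m-1)t_\ell$ satisfies
$$y:=\gamma\mu_\ell\ge2^{\ell-1}K,\qquad\mu_\ell\ge2^{\ell-1}.$$
The variable $R'(t_{\ell+1})/R'(t_\ell)-2$ is stochastically bounded by $(\zeta'-\zeta)/(1+\zeta)$, where $\zeta,\zeta'$ are independent Poisson$(\mu_\ell)$ variables. We have $\mathbb E(\zeta'-\zeta)^4\le C\mu_\ell^2$ and $\mathbb E(1+\zeta)^{-4}\le24\mu_\ell^{-4}$. The positive part therefore has second moment at most $C/\mu_\ell$. Summing over $\ell$ gives $\mathbb ED^2\le C$.

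Next, $S_\ell-W(t_\ell)$ is independent of the two Poisson counts in $W(t_\ell)$. Let $\nu=nv(t_\ell)$.

- If $\gamma\ge1$, the atom bound for the test count gives $q_\ell\le(2k/\gamma+1)/\sqrt{\mu_\ell}\le C2^{-\ell/2}$, because $K\ge\max\{\gamma,k^2/(2\gamma)\}$.
- If $\gamma<1$ and $\nu\ge y/2$, the atom bound for the calibration count gives $q_\ell\le(2k+1)/\sqrt\nu\le C2^{-\ell/2}$, because $K\ge k^2/2$.
- If $\gamma<1$ and $\nu<y/2$, then $W(t_\ell)$ has mean at least $y/2$ and variance at most $2y$. For $\ell\ge5$, we have $c+k\le3K\le y/4$. Hence $q_\ell\le\mathbb P(W(t_\ell)\le y/4)\le32/y$.

This proves (6), and hence (4).

**Lower bound.** We may assume that $\Lambda$ exceeds a large absolute constant. Put $H=e^\Lambda$ and $\epsilon=1/\Lambda$. Replacing $k$ by $\min\{k,\lceil c/\sqrt\alpha\rceil\}$ leaves $H$ unchanged, so assume $k\le2c/\sqrt\alpha$. Take $\rho=\lfloor cH\rfloor$ and $n+1=\rho m$, with $m$ large. Then
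$$\alpha\le1/H,\qquad k\ge\sqrt H,\qquad\gamma\le\min\{c,\sqrt\alpha\,k\},\qquad(1+\gamma)\rho\le2k^2.\tag{7}$$

Use the coordinates $y(t)=\gamma mt$ and $x(t)=(n+1)v(t)$, so that $dx/dy=\theta/\alpha$. Set $x_0=c/\epsilon^3$ and $\bar x=\epsilon\rho\ge4x_0$. Let $\theta=0$ while $y\le c$. Next choose $\theta\in\{\alpha/(1+\epsilon),\alpha\}$ so that
$$y=c+x+\min\{\epsilon x,k/2\},\qquad0<x\le\bar x.$$
Afterward let $\theta=1$. The corruption finds the smallest null test score and marks as null the next $k$ non-null calibration units, or as many as exist.

Condition on candidate $j$ being null with score $t$, where $x=x(t)\in[x_0,\bar x/2]$. Define $t'$ by $y(t')=y(t)+c$. We claim that each of the following fails with probability at most $C\epsilon$:

1. No other null test score lies below $t$.
2. $W(t)\ge c$.
3. $\gamma R'(t')\le(1+3\epsilon)x$.
4. At least $k$ non-null calibration scores lie in $(t,t']$.
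5. $\sup_sW(s)<c+k$.

For item 1, the union bound gives $x/\rho\le\epsilon$.

For the remaining items, note from (7) that
$$0\le\mathbb EW(s)-(y(s)-x(s))\le\gamma+1\le k/4.$$
Also $\mathrm{Var}\,W(t)\le3(1+\gamma)x$. Chebyshev's inequality and (7) bound the failure probability of item 2 by
$$\frac{3(1+\gamma)x}{\min\{\epsilon x,k/2\}^2}\le C\epsilon.$$
In item 3, the mean is at most $(1+2\epsilon)x$ and the variance is at most $4cx$, so Chebyshev's inequality gives $4\epsilon$. In item 4, the count is binomial with mean at least $c/(4\alpha)\ge2k$, which gives $16\alpha\le C\epsilon$.

For item 5, symmetrization and Doob's inequality yield
$$\mathbb E\sup_{u\le s}(W(u)-\mathbb EW(u))^2\le C\bigl(\gamma y(s)+x(s)\bigr).$$
By construction,
$$\mathbb EW(s)\le c+3k/4-(1-\alpha)(x(s)-\bar x)_+.$$
A violation with $x(s)\le2\bar x$ thus has probability at most $C(1+\gamma)\bar x/k^2\le C\epsilon$. For $i\ge1$, a violation with $x(s)\in[2^i\bar x,2^{i+1}\bar x]$ has probability at most $C(1+\gamma)/(2^i\bar x)\le C2^{-i}\epsilon$. Summing proves the claim.

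When all five items hold, $t$ remains feasible after the corruption and no threshold beyond $t'$ is feasible. So $j$ is selected, and $\gamma|\tilde{\mathcal R}|\le(1+3\epsilon)x$. Integrating over $dv=dx/(n+1)$ and summing over $j$ gives
$$\mathrm{FDR}\ge\alpha(1-C\epsilon)\int_{x_0}^{\bar x/2}\frac{dx}x\ge\alpha(\Lambda-4\log\Lambda-C).\qquad∎$$

### B.4 Proof of Proposition 4

Condition on the calibration data and the recorded responses. The pairs $(E_{n+j},\tilde p_j)$, with $\tilde p_j=(1+\tilde N(U_{n+j}))/(n+1)$, are then i.i.d. They satisfy $\mathbb P(E_{n+j}=1,\tilde p_j\le u)\le\Xi u$.

Let $r_j$ be the number of BH selections when $\tilde p_j$ is replaced by zero. It is independent of candidate $j$, so the conditional FDR is
$$\sum_j\mathbb E\frac{\mathbb I\{E_{n+j}=1,\ \tilde p_j\le\alpha r_j/m\}}{r_j}\le\alpha\Xi.$$
Lemma 11 gives the upper bound.

For the lower bound, fix $b>1$ and $\alpha\le1/(4b)$, and put $y=\alpha(n+1)t$. Let $\theta=1$ where $1<y\le1+\alpha b$ or $t>1/2$, and let $\theta=0$ elsewhere. We first send $m\to\infty$, so that $\gamma R(t)\to y$ uniformly, and then send $n\to\infty$.

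Write the position of the first null calibration score as $y=1+\alpha\Gamma$. On $[0,b]$, the law of $\Gamma$ converges to the unit exponential law. If $\Gamma\notin(1,b]$, make no errors. The threshold then tends to $1/(2-2\alpha)$, and the FDP tends to $\alpha$.

If $1<\Gamma\le b$, mark every calibration unit with $y>1+\alpha b$ as null. Apply Lemma 11 to the indicator of this region. By Markov's inequality, outside an event of probability $O(\alpha)$, we have $1+\tilde N(t)\ge2y$ for all $y\ge3/2$. Thresholds between the first null and $y=3/2$ are also infeasible, while those just before the first null are feasible. The FDP therefore tends to $\alpha\Gamma/(1+\alpha\Gamma)$.

The limit inferior of $\mathrm{FDR}/\alpha$ is thus at least
$$1-e^{-1}+\int_1^b\frac{xe^{-x}}{1+\alpha x}\,dx-O(\alpha b).$$
Letting $\alpha\to0$ and then $b\to\infty$ gives $1+1/e$. ∎

### B.5 Proof of Theorem 5

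Let $J$ be the stopping time $J_1$ of Lemma 10 at level $\alpha'$, and put
$$M^*=\max_{\phi(J)\le l\le J}M_l.$$
This variable depends only on the clean sample. Since $(\tilde N-k)_+\le N\le\tilde N+k$,
$$\mathcal R_-\subseteq\mathrm{BH}_{\alpha'}(1+N)\subseteq\mathcal R_+.$$
Suppose that $\mathcal R_-\neq\varnothing$. Then $1\le J_-\le J\le J_+$, and (1) gives $\mathrm{FDP}(\mathcal R_-)\le\alpha'M_{J_-}$.

If $J_-\ge\phi(J)$, this is at most $\alpha'M^*$. Otherwise, the reporting probability is at most $J_-/\phi(J)$, because $\phi$ is nondecreasing. The FDP averaged over the coin is then at most
$$\alpha'\frac{J_-}{\phi(J)}M_{J_-}=\alpha'\frac{\rho A_{J_-}}{\phi(J)}\le\alpha'M_{\phi(J)}\le\alpha'M^*.$$

We have $1/\phi(J)-1/J\le\delta$ and $\mathbb EM_J=1$. Apply Lemma 10(b) on each event $\{J=l\}$. Since $x\mapsto\sqrt{x(\rho+x)}$ is concave,
$$\mathrm{FDR}\le\alpha'\,\mathbb E\Bigl[M_J+\sqrt{\delta M_J(\rho+M_J)}\Bigr]\le\alpha'\bigl(1+\sqrt{\delta(1+\rho)}\bigr)=\alpha.\qquad∎$$

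### B.6 Proof of Theorem 7

For every $k$-corruption, $|\mathcal R_+|-|\mathcal R_-|$ is at most
$$\Delta=|\mathrm{BH}_{\alpha'}(1-2k+N)|-|\mathrm{BH}_{\alpha'}(1+2k+N)|.$$

**Lemma 12.** *Under Assumption 6, if $k/n$ and $|\alpha'-\alpha|$ are sufficiently small, then $\mathbb P(\Delta>s)\le Ce^{-\kappa s}$ for all $s\ge Ck$.*

*Proof.* Put $W=\alpha'\rho R-N$ and $\tau=\sup\{t:W(t)\ge1-2k\}$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, $W/n$ is uniformly close to $\alpha t-v(t)$. Hence, outside an event of probability $Ce^{-\kappa n}$, $\tau$ lies in a prescribed small neighborhood of $t^*$. On the same event, $N(\tau-)/(nv(\tau))$ and $R(\tau)/(m\tau)$ lie within a prescribed small distance of one.

In this case $\tau$ is a null calibration score. Whether it is the $l$-th such score is determined by that score and by the test and null calibration scores above it. Condition on $l$ and these values. The remaining null calibration scores are i.i.d. with distribution function $v/v(\tau)$, and the remaining test scores are i.i.d. uniform on $[0,\tau)$.

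For $s\le\kappa n$, let $N_s$ and $R_s$ count these two kinds of scores in $(\tau-s/n,\tau)$. They are binomial with means $O(s)$. Because $\theta$ is bounded below by a constant exceeding $\alpha$ near $t^*$, the mean of $N_s-\alpha'\rho R_s$ is at least $2\kappa s$. By Chernoff's inequality, with probability at least $1-Ce^{-\kappa s}$,
$$N_s-\alpha'\rho R_s\ge\kappa s,\qquad R_s\le Cs.$$
If $\kappa s\ge4k$, then $W(\tau-s/n)\ge1+2k$, so $\Delta\le R_s\le Cs$. Larger values of $s$ are covered by $\Delta\le m\le Cn$, after adjusting the constants. ∎

Theorem 7 is immediate if $k\ge\kappa n$. Otherwise take $\delta=0$. When $\mathcal R_-\ne\varnothing$, we have $J_+\ge\gamma|\mathcal R_-|/2$. The number of lost discoveries, averaged over the coin, is then at most
$$\Delta+|\mathcal R_-|\frac{J_+-J_-}{J_+}\le3\Delta+\frac2\gamma.$$
When $\mathcal R_-=\varnothing$, it is at most $\Delta$. Lemma 12 gives $\mathbb E\Delta\le Ck$. ∎

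### B.7 Proof of Theorem 9

Since $G'(t^*)=0$ and $v(t^*)=\alpha t^*$,
$$\frac\lambda{t^*}=\frac{1-\theta(t^*)}{\theta(t^*)-\alpha},\qquad G(t^*)=(1-\alpha)t^*-\lambda\alpha.$$

**Relating yield to FDR.** Let $\hat U$ be the empirical quantile function of the test scores. Put $S(t)=\int_0^t\theta(\hat U(s))\,ds$ and $D=\sup_s|\hat U(s)-s|$. The DKW inequality gives $\mathbb ED^2\le C/m$.

For any procedure run on uncorrupted data, define
$$T=\frac{|\hat{\mathcal R}|}m,\qquad Q=\frac1m\sum_{j\in\hat{\mathcal R}}\theta(U_{n+j})-S(T)\ge0.$$
Threshold rules have $Q=0$. Let $e(t)=(1+\lambda/t)(S(t)-v(t))$, with $e(0)=0$. Conditioning on the observed data gives
$$\Pi-\lambda\,\mathrm{FDR}=\mathbb E[G(T)-e(T)-(1+\lambda/T)Q],$$
where the last term is zero when $T=0$.

The function $S-v$ vanishes at zero and is $CD$-Lipschitz. Hence $|e|\le CD$, and $e$ is $CD$-Lipschitz on $[t^*/2,1]$. It follows that $|e(t)-e(t^*)|\le CD|t-t^*|$ for all $t$. Also $|\mathbb Ee(t^*)|\le C/m$, by Taylor's theorem and $\mathbb E\hat U(s)=s+O(1/m)$. Assumption 8 and Young's inequality now yield
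$$\Pi\le(1-\alpha)t^*-\lambda(\alpha-\mathrm{FDR})-\kappa\,\mathbb E(T-t^*)^2-\mathbb EQ+C/m.\tag{8}$$
The function $G$ is bounded, and is smooth near its maximizer. So threshold rules also satisfy
$$\Pi\ge(1-\alpha)t^*-\lambda(\alpha-\mathrm{FDR})-C\,\mathbb E(T-t^*)^2-C/m.\tag{9}$$

**Attainment.** With $\delta=k^{3/2}/n^2$, we have $\alpha'=\alpha-o(k/n)$. On uncorrupted data, $\mathcal R_-=\mathrm{BH}_{\alpha'}(k+1+N)$. Assumption 6 and the DKW inequality give
$$\mathbb E\bigl(|\mathcal R_-|/m-t^*\bigr)^2=O(k^2/n^2+1/n)=o(k/n).$$
For every fixed $\epsilon>0$, they also give $(1-\epsilon)\alpha t^*n\le J_{k+1}\le N(1)$ at level $\alpha'$, outside an event of exponentially small probability. By Lemma 10(d),
$$\mathbb E[\mathrm{FDP}(\mathcal R_-)]\ge\alpha-(1+o(1))\frac k{nt^*}.$$

BCS can discard $\mathcal R_-$ only if $J_+-J_->\delta J_+J_-$. On the event just described, this forces $\Delta\ge\kappa k^{3/2}$. By Lemma 12 and $k\gg\log n$, discarding has probability $o(1/n)$. Inequality (9) gives the required lower bound on $\Pi$.

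**Converse.** Consider any sequence of $k$-robust procedures. By (8), $\limsup\Pi\le(1-\alpha)t^*$. Since $k/n\to0$, it suffices to treat subsequences along which $\Pi\to(1-\alpha)t^*$.

Along such a subsequence, (8) forces $T\to t^*$ and $Q\to0$ in probability. With $\mathcal O=\{j:U_{n+j}\le t^*\}$, this implies
$$\frac1m\sum_{j\in\hat{\mathcal R}\triangle\mathcal O}|\theta(U_{n+j})-\theta(t^*)|\to0$$
in probability. Strict monotonicity of $\theta$ gives $|\hat{\mathcal R}\triangle\mathcal O|=o_p(m)$.

Fix $\epsilon\in(0,1)$. Construct a law $P'$ from $P$ by giving each non-null unit with $U\le t^*$ a null response, independently with probability
$$q=\frac{(1-\epsilon)k}{n(1-\alpha)t^*}.$$
The number of altered calibration responses is binomial with mean $(1-\epsilon)k$. It exceeds $k$ with probability $o(1/n)$.

Under $P'$, let the corruption restore the first $k$ altered calibration responses. Outside this exceptional event, the procedure sees exactly the original sample from $P$. The alterations of the test responses are made independently of its selection on that sample. Robustness under $P'$ therefore gives
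$$\alpha\ge\mathrm{FDR}_P+q\,\mathbb E_P\frac{\sum_{j\in\hat{\mathcal R}\cap\mathcal O}(1-E_{n+j})}{1\vee|\hat{\mathcal R}|}-o(1/n).$$
The expectation tends to $1-\alpha$. Hence
$$\alpha-\mathrm{FDR}_P\ge(1-\epsilon-o(1))\frac k{nt^*}.$$
Substituting into (8) and letting $\epsilon\downarrow0$ completes the proof. ∎
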